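# Sharp Error Bounds for Approximations from Projected Linear and Piecewise Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Bertsekas determined the worst case factor by which solving a projected linear fixed point equation amplifies the distance from the solution to the approximation subspace. We strengthen their theorem in two ways. First, we extend it to piecewise linear equations, including Bellman's optimality equation, with no contraction or monotonicity assumption. We find the exact worst case factor, and for Q-factor and stopping equations we give a low dimensional formula that is exact up to a term of order 1/(number of states) under natural scaling. Second, we let the bound depend on the computed solution and its residual. For linear equations, one extra test vector then generically makes the bound strictly smaller than theirs, and further test vectors make it converge geometrically to the true amplification ratio.

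## 1 Introduction

Given a mapping $T:\mathbb R^n\to\mathbb R^n$, consider solutions $x^*$ and $\bar x$ of the equations

$$x=T(x),\qquad x=\Pi T(x). \tag{1}$$

Here $\Pi$ is the orthogonal projection on a subspace $S$ of dimension $k<n$, for the inner product $\langle x,y\rangle=x'\Xi y$, where $\Xi$ is diagonal with positive weights $\xi$. We write $\|\cdot\|$ for the associated vector and operator norms. The question is how large the *amplification ratio* $\|x^*-\bar x\|/\|x^*-\Pi x^*\|$ can be.

If $\Pi T$ is a contraction of modulus $\alpha$, the argument of Tsitsiklis and Van Roy [14] gives

$$\|x^*-\bar x\|\le(1-\alpha^2)^{-1/2}\,\|x^*-\Pi x^*\|. \tag{2}$$

For $T(x)=Ax+b$ with $I-\Pi A$ invertible, Yu and Bertsekas [16, Theorem 2] proved

$$\|x^*-\bar x\|\le K(A)\,\|x^*-\Pi x^*\|,\qquad K(A)^2=1+\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|^2. \tag{3}$$

They expressed $K(A)$ through $k\times k$ matrices and showed that equality holds for some $b$. Scherrer [12] identified $K(A)$ as the norm of an oblique projection, and proposed looking for bounds that take $b$ into account. Mou, Pananjady and Wainwright [11] and Amortila, Jiang and Szepesvári [1] showed that related factors are statistically unavoidable in the worst case. These factors all concern linear equations and are independent of $b$.

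Less is known for nonlinear $T$. The projected optimality equation of a Markov decision process (MDP) may have no solution [6], and much of the literature gives sufficient conditions for existence and for convergence of algorithms [4, 8, 10]. The bound (2) covers optimal stopping, and [17] applies (3) to a linearization of the stopping equation. We know of no sharp counterpart of (3) for these nonlinear equations.

We treat the mappings

$$T(x)=A\,h(Cx+c)+b. \tag{4}$$

The vector $z=Cx+c$ is divided into blocks $z_1,\dots,z_N$, we have $h(z)=(h_1(z_1),\dots,h_N(z_N))$ with each $h_j$ real-valued, continuous and piecewise affine, and $A$ is any $n\times N$ matrix. This class contains:

- linear equations ($C=I$, $h$ the identity);
- Bellman's equation for costs ($A=I$, $h_j=\min$);
- Bellman's equation for Q-factors ($C=I$, $h_j=\min$);
- optimal stopping ($C=I$, $h_j(t)=\min\{t,0\}$).

Our analysis begins with the identity satisfied by the error $e=x^*-\bar x$ and the residual $r=T(\bar x)-\bar x$:

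$$e-\big(T(\bar x+e)-T(\bar x)\big)=r. \tag{5}$$

The left side is therefore orthogonal to every subspace $W\perp r$, of which $S$ is only one example. We maximize the relative bias $\|\Pi e\|/\|e\|$ subject to this orthogonality. The problem is large and nonconvex, but when $C=I$ its blocks are coupled by few constraints. Its Lagrangian dual is then low dimensional and nearly exact.

Section 2 states and proves the bounds, compares them with earlier ones, and treats estimation by simulation. Section 3 applies them to MDP and to linear systems, where they improve on (3) itself.

## 2 Main Results

Let $D_j$ be the finite set of gradients of $h_j$ on its full-dimensional pieces, and let $\mathcal D=D_1\times\dots\times D_N$. In an MDP, $\mathcal D$ is the set of deterministic policies. For $\mu\in\operatorname{conv}\mathcal D$, define the matrix $H_\mu$ by $(H_\mu z)_j=\mu_j'z_j$, and put $A_\mu=AH_\mu C$ and $L_\mu=I-A_\mu$. Averaging gradients along a segment shows that for all $x,y$,

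$$T(x)-T(y)=A_\mu(x-y)\quad\text{for some }\mu\in\operatorname{conv}\mathcal D. \tag{6}$$

Let the columns of $\Phi$ be a basis of $S$, and set

$$J_\mu=\Phi'\Xi L_\mu\Phi,\qquad Q_\mu=\Phi J_\mu^{-1}\Phi'\Xi L_\mu. \tag{7}$$

Call the problem *regular* if the numbers $\det J_\mu$, $\mu\in\mathcal D$, are nonzero and have one sign. For a linear equation this says that $I-\Pi A$ is invertible. Sign conditions of this kind are classical criteria for unique solvability [7]. Our concern is the size of the error.

**Theorem 1.** *(a) If the problem is regular, the projected equation has a unique solution $\bar x$ for all $b,c$. For every solution $x^*$ of $x=T(x)$, we have $\bar x\in\operatorname{conv}\{Q_\mu x^*:\mu\in\mathcal D\}$ and*

$$\|x^*-\bar x\|\le\max_{\mu\in\mathcal D}K(A_\mu)\;\|x^*-\Pi x^*\|. \tag{8}$$

*For some $b,c$, equality holds with $x^*\ne\bar x$.*

*(b) If the problem is not regular, then for some $b,c$ there are solutions with $x^*\in S$ and $\bar x\ne x^*$, so no finite factor is valid.*

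The maximum in (8) has exponentially many terms, and it ignores what is known about $b$ and $c$. Our main theorem addresses both points. **From here on we assume $C=I$**, except in Lemmas 1 and 2 and the proof of Theorem 1.

Write $x_j,\Phi_j,\Xi_j,\langle\cdot,\cdot\rangle_j,\|\cdot\|_j$ for the restrictions to block $j$. Let $a_j$ be the $j$th column of $A$, and let $L^\dagger=\Xi^{-1}L'\Xi$ denote the adjoint of a matrix $L$.

Fix a solution $\bar x$ of the projected equation, and a subspace $W$ of dimension $\ell$ that contains $S$ and is orthogonal to $r$. The choice $W=S$ is always allowed. Put

$$\Delta_j(z)=h_j(\bar x_j+c_j+z)-h_j(\bar x_j+c_j).$$

For $p\in S$ and $v\in W$, define

$$\Gamma(p,v)=\sum_{j=1}^N\max_z\big\{2\langle p_j-v_j,z\rangle_j+2\langle v,a_j\rangle\Delta_j(z)-\|z\|_j^2\big\}, \tag{9}$$

$$\bar\Gamma(p,v)=\sum_{j=1}^N\max_{\nu\in D_j}\big\|p_j-v_j+\langle v,a_j\rangle\Xi_j^{-1}\nu\big\|_j^2=\max_{\mu\in\mathcal D}\|p-L_\mu^\dagger v\|^2. \tag{10}$$

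Both are convex functions of $k+\ell$ variables, with one term for each block. Let

$$\gamma^2=\sup_{0\ne p\in S}\ \inf_{v\in W}\frac{\Gamma(p,v)}{\|p\|^2},\qquad \bar\gamma^2=\sup_{0\ne p\in S}\ \inf_{v\in W}\frac{\bar\Gamma(p,v)}{\|p\|^2}. \tag{11}$$

To state how sharp these constants are, we need three further notions.

*The true constants.* Let $\gamma_0$ be the supremum of $\|\Pi x^*-\bar x\|/\|x^*-\bar x\|$ over all $b$ for which the residual of the given $\bar x$ is orthogonal to $W$, and over all solutions $x^*\ne\bar x$, with $\sup\emptyset=0$. Define $\bar\gamma_0$ in the same way with $c$ also free. The corresponding worst amplification ratios are $(1-\gamma_0^2)^{-1/2}$ and $(1-\bar\gamma_0^2)^{-1/2}$.

*Splitting.* A splitting replaces each block $j$ by copies $(j,i)$ with fractions $\theta_{ji}>0$, where $\sum_i\theta_{ji}=1$. A copy has weights $\theta_{ji}\Xi_j$. It inherits $h_j$, $c_j$, and the rows of $A$, of $\Phi$ and of the vectors in $W$. Column $(j,i)$ of the new matrix $A$ is $\theta_{ji}$ times the copied column $a_j$. In an MDP, a transition into state $j$ now lands in copy $i$ with probability $\theta_{ji}$.

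*Scale parameters.* For a regular problem, let $\kappa$ be the maximum of $\|(\Pi L_\mu|_S)^{-1}\|$ over $\mu\in\operatorname{conv}\mathcal D$. It is finite by Lemma 1 below. Put

$$\Lambda_j^2=\max_{\nu\in D_j}\nu'\Xi_j^{-1}\nu,\qquad \eta=\max_j\ \max_{v\in S,\,\|v\|=1}\ \max\big\{\|v_j\|_j^2,\ \Lambda_j^2\langle v,a_j\rangle^2\big\}.$$

The number $\eta$ measures the influence of a single block. Section 3.1 gives conditions under which it is $O(1/N)$.

**Theorem 2.** *(a) We have $0\le\gamma\le\bar\gamma\le1$, and every solution $x^*$ satisfies*

$$\sqrt{1-\gamma^2}\;\|x^*-\bar x\|\le\|x^*-\Pi x^*\|. \tag{12}$$

*(b) Splitting does not change $\gamma$, and $\gamma$ is the supremum of $\gamma_0$ over splittings with at most $\ell$ additional blocks. The same holds for $\bar\gamma$ and $\bar\gamma_0$. If $h$ is affine, then $\gamma=\bar\gamma=\gamma_0$ without splitting.*

*(c) If the problem is regular and $W=S$, then, without splitting,*

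$$0\le\gamma^2-\gamma_0^2\le56\,k\kappa(1+4\kappa)\,\eta, \tag{13}$$

*and the same estimate holds for $\bar\gamma^2-\bar\gamma_0^2$.*

Thus $\gamma$ plays the role of the modulus in (2), whether or not $\Pi T$ is a contraction. The bound (3) is the case where $h$ is the identity and $W=S$.

Theorem 1 rests on the fact that changing one block of $\mu$ is a rank one perturbation. Its use of Cramer's rule resembles that of Ben-Tal and Teboulle [3] for weighted least squares. For Theorem 2 we adapt the Shapley–Folkman method of estimating duality gaps, due to Aubin and Ekeland [2], and then correct the resulting vector so that it satisfies the projected equation exactly.

### 2.1 Proofs of the Theorems

**Lemma 1.** *Suppose the problem is regular.*

*(a) For $\mu\in\operatorname{conv}\mathcal D$, the matrix $J_\mu$ is invertible and $Q_\mu\in\operatorname{conv}\{Q_\nu:\nu\in\mathcal D\}$.*

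*(b) Let $\Theta:\mathbb R^n\to\mathbb R^n$ be such that each difference $\Theta(x)-\Theta(y)$ equals $L_\mu(x-y)$ for some $\mu\in\operatorname{conv}\mathcal D$. Then, for every $e$, the map $s\mapsto\Pi\Theta(e+s)$ is a bijection of $S$ with $\kappa$-Lipschitz inverse.*

*Proof.* (a) Take independent random vectors $\nu_j\in D_j$ with means $\mu_j$, and any $n\times k$ matrix $Y$. As a function of $\mu_j$ alone, $\Phi'\Xi L_\mu Y$ is a constant matrix minus $(\Phi'\Xi a_j)(\mu_j'C_jY)$, where $C_j$ is the $j$th block of rows of $C$. The column factor is fixed, so the determinant is affine in $\mu_j$. Hence

$$\det(\Phi'\Xi L_\mu Y)=\mathbb E\det(\Phi'\Xi L_\nu Y).$$

Taking $Y=\Phi$ gives $\det J_\mu=\mathbb E\det J_\nu\ne0$. Next replace one column of $\Phi$ by an arbitrary vector $x$. Cramer's rule gives $(\det J_\mu)Q_\mu x=\mathbb E[(\det J_\nu)Q_\nu x]$. The determinants have one sign, so this is a convex combination.

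(b) By (a) and compactness, $\kappa<\infty$. The map $F(s)=\Pi\Theta(e+s)$ is Lipschitz and satisfies $\|s-\tilde s\|\le\kappa\|F(s)-F(\tilde s)\|$. It is therefore injective with closed image. The image is also open, by invariance of domain, so it equals $S$. ∎

**Lemma 2.** *Let $\bar x\in S$, $e\in\mathbb R^n$ and $\mu\in\operatorname{conv}\mathcal D$. There are $t>0$, $b$ and $c$ such that $\bar x+te$ is a fixed point of $T$ and $T(\bar x)-\bar x=tL_\mu e$.*

*Proof.* Put $z=Ce$, and choose $\nu_j^\pm\in D_j$ with $(\nu_j^-)'z_j\le\mu_j'z_j\le(\nu_j^+)'z_j$. Each $\nu_j^\pm$ is the gradient of $h_j$ on an open set. So for a small $t>0$, common to all $j$, the continuous function $y_j\mapsto h_j(y_j+tz_j)-h_j(y_j)$ takes both values $t(\nu_j^\pm)'z_j$. It therefore equals $t\mu_j'z_j$ at some $y_j$. Set $c=y-C\bar x$ and $b=\bar x+te-Ah(y+tz)$. ∎

*Proof of Theorem 1.* (a) Existence and uniqueness follow from Lemma 1(b) with $\Theta(x)=x-T(x)$.

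By (5) and (6), $\Pi L_\mu(x^*-\bar x)=0$ for some $\mu\in\operatorname{conv}\mathcal D$. Since $Q_\mu$ fixes $S$, this gives $\bar x=Q_\mu x^*$, and Lemma 1(a) gives the convex hull statement.

The matrix $I-Q_\nu$ vanishes on $S$, and it maps $z\perp S$ to the orthogonal sum $z+(I-\Pi A_\nu)^{-1}\Pi A_\nu z$. Thus $\|I-Q_\nu\|=K(A_\nu)$. As $x^*-\bar x$ is a convex combination of the vectors $(I-Q_\nu)(x^*-\Pi x^*)$, we obtain (8).

For equality, choose a maximizing $\mu\in\mathcal D$ and a unit vector $z\perp S$ at which $I-Q_\mu$ attains its norm. Then $e=(I-Q_\mu)z$ satisfies $\Pi L_\mu e=0$ and $e-\Pi e=z$. Apply Lemma 2 with $\bar x=0$.

(b) Since $\operatorname{conv}\mathcal D$ is connected, some $J_\mu$ with $\mu\in\operatorname{conv}\mathcal D$ is singular. Choose $0\ne e\in S$ with $\Pi L_\mu e=0$, and apply Lemma 2 with $\bar x=0$. ∎

We prove the two versions of Theorem 2 together. For $\gamma$, let $Z_j$ be the graph of $\Delta_j$. For $\bar\gamma$, let $Z_j$ be the larger set of all pairs $(z,\nu'z)$ with $\nu\in\operatorname{conv}D_j$. In both cases $Z_j$ is closed and contains $(0,0)$, and its elements $(z,d)$ satisfy $|d|\le\Lambda_j\|z\|_j$. We omit the bars below.

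Call $(e,d)\in\mathbb R^n\times\mathbb R^N$ *feasible* if $(e_j,d_j)\in Z_j$ for all $j$ and $e-Ad\perp W$. By (5), every error gives a feasible pair. Conversely, every feasible $e$ is an error up to a positive scalar. In the first version, take $b=\bar x+e-Ah(\bar x+e+c)$. In the second, use Lemma 2.

For $e\ne0$, optimizing over the direction and length of $p$ gives

$$\sup_{0\ne p\in S}\frac{2\langle p,e\rangle-\|e\|^2}{\|p\|^2}=\frac{\|\Pi e\|^2}{\|e\|^2}.$$

Consequently

$$\gamma_0^2=\sup_{0\ne p\in S}\frac{g_0(p)}{\|p\|^2},\qquad g_0(p)=\sup_{(e,d)\text{ feasible}}\big\{2\langle p,e\rangle-\|e\|^2\big\}. \tag{14}$$

Fix $p\ne0$. Put $\varphi_j(z)=2\langle p_j,z\rangle_j-\|z\|_j^2$, and define the linear map $f_j$ with values in $W$ by

$$\langle v,f_j(z,d)\rangle=\langle v_j,z\rangle_j-d\,\langle v,a_j\rangle\quad\text{for all }v\in W.$$

The constraint $e-Ad\perp W$ reads $\sum_jf_j(e_j,d_j)=0$, and

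$$\Gamma(p,v)=\sum_j\max_{(z,d)\in Z_j}\big\{\varphi_j(z)-2\langle v,f_j(z,d)\rangle\big\}. \tag{15}$$

In the second version, (15) reduces to (10) on maximizing first over $z$ and then using convexity in $\nu$. Write $g(p)=\inf_{v\in W}\Gamma(p,v)$.

**Lemma 3.** *Let $\epsilon\ge0$, and suppose $v$ minimizes $\Gamma(p,v)+\epsilon\|v\|^2$ over $W$. There are pairs $(z_{ji},d_{ji})\in Z_j$ attaining the $j$th maximum in (15), at most $N+\ell$ in total, and weights $\theta_{ji}>0$, such that*

$$\sum_i\theta_{ji}=1\ \text{ for each }j,\qquad\sum_{j,i}\theta_{ji}f_j(z_{ji},d_{ji})=\epsilon v.$$

*Proof.* Because of the term $-\|z\|_j^2$, the maxima in (15) can be restricted to compact sets, locally uniformly in $v$. By Danskin's theorem, the subdifferential of the $j$th term is the convex hull of the values of $-2f_j$ at its maximizers. The optimality condition for $v$ gives the displayed equations with finitely many nonnegative weights. These are $N+\ell$ linear equations in the weights, so there is a nonnegative solution with at most $N+\ell$ positive entries. ∎

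*Proof of Theorem 2.* (a) We have $\Gamma\ge0$ and $\Gamma(p,0)=\|p\|^2$, and enlarging the sets $Z_j$ can only increase (15). This gives $0\le\gamma\le\bar\gamma\le1$. Substituting a feasible pair in (15) gives $g_0\le g$, hence $\gamma_0\le\gamma$. The Pythagorean theorem then gives (12).

(b) Under a splitting, inner products of copied vectors are preserved, and the term of copy $(j,i)$ in (15) is $\theta_{ji}$ times the term of block $j$. So $\Gamma$ and $\gamma$ are unchanged. By (a) and (14), it suffices to find, for each $p$, a splitting with at most $N+\ell$ blocks in which $g_0(p)\ge g(p)$.

Apply Lemma 3 with $\epsilon>0$, for which a minimizer $v_\epsilon$ exists. Since $\epsilon\|v_\epsilon\|^2\le\Gamma(p,0)=\|p\|^2$, as $\epsilon\to0$ we have

$$\sum_{j,i}\theta_{ji}f_j(z_{ji},d_{ji})=\epsilon v_\epsilon\to0,\qquad\sum_{j,i}\theta_{ji}\varphi_j(z_{ji})=\Gamma(p,v_\epsilon)+2\epsilon\|v_\epsilon\|^2\ge g(p).$$

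Since $g(p)\ge0$, the second relation and the Cauchy–Schwarz inequality give $\sum\theta_{ji}\|z_{ji}\|_j^2\le4\|p\|^2$.

Pass to a subsequence along which the number of pairs in each block is constant and the weights converge. A pair whose weight has a positive limit stays bounded, so we may assume that it converges in $Z_j$. For a pair whose weight tends to zero, $\theta_{ji}\|z_{ji}\|_j\le2\sqrt{\theta_{ji}}\,\|p\|\to0$. Its contribution to the first sum tends to zero, and its contribution to the second has nonpositive upper limit.

Discarding the pairs of the latter kind, we obtain in the limit

$$\sum_{j,i}\theta_{ji}f_j(z_{ji},d_{ji})=0,\qquad\sum_{j,i}\theta_{ji}\varphi_j(z_{ji})\ge g(p).$$

These pairs form a feasible pair for the splitting with fractions $\theta_{ji}$, with objective value at least $g(p)$.

If $h$ is affine, the two versions of $Z_j$ are the same subspace. Averaging the pairs within each block then preserves feasibility and does not decrease the concave objective. So no splitting is needed.

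(c) We first bound the minimizing $v$. Given $0\ne v\in S$, apply Lemma 1(b) to $\Theta(e)=e-A\Delta(e)$, where $\Delta(e)=(\Delta_j(e_j))_j$. It gives $e\in S$ with

$$\Pi\Theta(e)=-\frac{\|p\|}{\kappa}\frac{v}{\|v\|},\qquad\|e\|\le\|p\|.$$

The pairs $(e_j,\Delta_j(e_j))$ lie in both versions of $Z_j$. Substituting them in (15) gives $\Gamma(p,v)\ge2\|p\|\|v\|/\kappa-3\|p\|^2$. Hence the infimum $g(p)\le\|p\|^2$ is attained at some $v$ with

$$\|v\|\le2\kappa\|p\|. \tag{16}$$

Apply Lemma 3 to this $v$ with $\epsilon=0$. The definition of $\eta$ gives $\|f_j(z,d)\|\le2\sqrt\eta\,\|z\|_j$ on $Z_j$. A maximizer in (15) has nonnegative value, so it satisfies

$$\|z\|_j\le2\sqrt\eta\,(\|p\|+2\|v\|),\qquad\|f_j(z,d)\|\le4\eta(1+4\kappa)\|p\|.$$

At most $k$ blocks carry more than one pair. Keep one pair in every block, and call the result $(e,d)$. Then $f=\Pi(e-Ad)$ satisfies

$$\kappa\|f\|\le\zeta\|p\|,\qquad\text{where }\zeta=8k\kappa(1+4\kappa)\eta.$$

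Since $(e,d)$ attains all the maxima in (15),

$$\|p-e\|^2=\|p\|^2-g(p)-2\langle v,f\rangle\le(1+4\zeta)\|p\|^2-g(p).$$

It remains to restore feasibility. In the first version, use the map $\Theta$ above. In the second, write $d=H_\mu e$ and use $\Theta=L_\mu$. Lemma 1(b) gives $s\in S$ with $\Pi\Theta(e+s)=0$ and $\|s\|\le\zeta\|p\|$. So $e+s$ belongs to a feasible pair, and

$$g_0(p)\ge\|p\|^2-\|p-e-s\|^2\ge g(p)-\big(4\zeta+2\zeta\sqrt{1+4\zeta}+\zeta^2\big)\|p\|^2.$$

If $\zeta\le1/7$, the expression in parentheses is at most $7\zeta$, which proves (13). If $\zeta>1/7$, then (13) follows from $\gamma\le1$. ∎

### 2.2 Comparison with Earlier Bounds

By Theorem 2(b), no valid bound that is independent of $b$ and unchanged by splitting can be sharper than (12). The next proposition gives explicit comparisons. Enlarging $W$ can only decrease the constants in (11), so we take $W=S$. Put

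$$\bar K=(1-\bar\gamma^2)^{-1/2},\qquad\beta=\max_{\mu\in\mathcal D}\|\Pi A_\mu\|.$$

The number $\beta$ is the Lipschitz modulus of $\Pi T$.

**Proposition 1.** *(a) For a linear equation with $I-\Pi A$ invertible, $\bar K=K(A)$.*

*(b) We have $\bar\gamma\le\beta$. In particular, (12) is never worse than (2).*

*(c) $\bar K$ is finite if and only if the problem is regular, and then $\bar K^2\le1+\kappa^2\beta^2$.*

*(d) Suppose $\langle s,A_\mu s\rangle\le\tau\|s\|^2$ for all $s\in S$ and $\mu\in\mathcal D$, where $\tau<1$ and $\tau\le\beta^2$. Then $\bar K^2\le1+(\beta^2-\tau^2)/(1-\tau)^2$.*

*Proof.* Part (a) follows from Theorems 1(a) and 2(b). For (b), take $v=p$ in (10).

For (c), a problem that is not regular has $\bar\gamma=1$, by Theorems 1(b) and 2(a). Suppose the problem is regular. Splitting preserves the set $\{J_\mu:\mu\in\operatorname{conv}\mathcal D\}$, as is seen by averaging the gradients over the copies. So it preserves regularity and $\kappa$. It also preserves

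$$\beta^2=\max_{v\in S,\,\|v\|=1}\sum_j\Lambda_j^2\langle v,a_j\rangle^2.$$

In any splitting, a feasible $e$ satisfies $\Pi L_\mu\Pi e=\Pi A_\mu(e-\Pi e)$ for some $\mu$. Hence $\|\Pi e\|\le\kappa\beta\|e-\Pi e\|$, and Theorem 2(b) gives the claim.

For (d), let $\|p\|=1$ and $v=tp$ with $0\le t\le1$. Then $\bar\Gamma(p,v)\le(1-t)^2+2t(1-t)\tau+t^2\beta^2$. Choose $t=(1-\tau)/(1-2\tau+\beta^2)$. ∎

By (c) and Theorem 1, the low dimensional bound is finite exactly when some finite bound holds for all $b,c$. This does not require $\eta$ to be small.

Unless P = NP, no algorithm running in polynomial time can decide whether $\bar K$ is finite, so a formula as simple as (3) should not be expected. To see this, take $\Xi=I$ and $h_j(t)=\min\{t,0\}$, and let $\Phi$ consist of the first $k$ coordinate vectors. The numbers $\det J_\mu$ are then $1$ and the principal minors of the leading $k\times k$ block of $I-A$. Deciding whether all principal minors of a matrix are positive is co-NP-complete [5].

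### 2.3 Estimating the Bound by Simulation

We show that $\bar\gamma$, with $W=S$, can be estimated from a number of samples that does not depend on $N$ or on the number of policies. Assume that the weights $\xi$ sum to one and that $\Phi'\Xi\Phi=I$. Let $\rho_j$ be the total weight of block $j$, and put $\Sigma_j=\Xi_j/\rho_j$ and $\psi_j=\Phi'\Xi a_j/\rho_j$. With $|\cdot|$ the unweighted Euclidean norm, (10) becomes

$$\bar\Gamma(\Phi w,\Phi y)=\mathbb E_{j\sim\rho}\,F_j(w,y,\psi_j)^2,\qquad F_j(w,y,\psi)=\max_{\nu\in D_j}\big|\Sigma_j^{1/2}\Phi_j(w-y)+(\psi'y)\Sigma_j^{-1/2}\nu\big|.$$

One sample consists of an index $j\sim\rho$ and the average $\hat\psi$ of $M$ conditionally independent vectors with conditional mean $\psi_j$. Assume that $\Sigma_j^{1/2}\Phi_j$ has Euclidean operator norm at most $\chi$. Assume also that each sampled vector $\psi$ satisfies $|\psi|\,|\Sigma_j^{-1/2}\nu|\le\chi$ for all $\nu\in D_j$. Given $t$ independent samples and a radius $Y>0$, set

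$$\hat\gamma^2=\max_{|w|=1}\ \min_{|y|\le Y}\ \frac1t\sum_{i=1}^tF_{j_i}(w,y,\hat\psi_i)^2.$$

**Proposition 2.** *Let*

$$\epsilon=\chi^2(1+2Y)^2\left(\frac4t+\sqrt{\frac{2k\ln(3t)+\ln(2/\delta)}{2t}}\right).$$

*With probability at least $1-\delta$, we have $\bar\gamma^2\le\hat\gamma^2+\epsilon$. If the problem is regular and $Y\ge2\kappa$, then on the same event $\hat\gamma^2\le(\bar\gamma+\chi Y/\sqrt M)^2+\epsilon$.*

*Proof.* Each sampled $F_j$ is a seminorm in $(w,y)$, bounded by $U=\chi(1+2Y)$ on the set $\{|w|\le1,\ |y|\le Y\}$. This set is the unit ball of a norm on $\mathbb R^{2k}$, so it has a $(1/t)$-net in that norm with at most $(3t)^{2k}$ points. Moving to the net changes $F_j^2$ by at most $2U^2/t$. By Hoeffding's inequality and a union bound, the sample average is uniformly within $\epsilon$ of its mean with probability at least $1-\delta$.

Since $F_j^2$ is convex in $\psi$, Jensen's inequality shows that this mean is at least $\bar\Gamma$. By Minkowski's inequality and conditional independence, its square root is at most $\bar\Gamma^{1/2}+\chi Y/\sqrt M$. Finally, restricting $y$ can only increase the minimum of $\bar\Gamma$, and by (16) it has no effect when $Y\ge2\kappa$. ∎

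Even $M=1$ thus gives a valid error bound. Larger values of $M$ make it sharper.

## 3 Applications

We first apply the bounds to nonlinear equations in discounted MDP. We then return to linear equations and use a subspace $W$ larger than $S$.

### 3.1 Q-Factor Approximation for MDP

**Discounted Control.** Consider $N$ states with $m\ge2$ controls each, a discount factor $\alpha\in(0,1)$, and the equation

$$x(i,u)=b(i,u)+\alpha\sum_jp_{ij}(u)\min_{u'}x(j,u').$$

Let $\xi(j,u)=\rho_j\pi(u\mid j)$ be the invariant distribution under an exploration policy with $\pi\ge\pi_{\min}>0$. Then $\psi_j$ is $\alpha$ times the mean feature vector of the state-control pair that precedes a visit to $j$. So Proposition 2 with $M=1$ needs only ordinary forward transitions drawn in steady state.

If $\|v\|_\infty\le\chi_0\|v\|$ on $S$, then $|\langle v,a_j\rangle|\le\alpha\rho_j\chi_0\|v\|$ on $S$. Since $\Lambda_j^2\le1/(\rho_j\pi_{\min})$, we get

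$$\eta\le\chi_0^2\,\max_j\rho_j/\pi_{\min}.$$

For fixed $k,\kappa,\chi_0,\pi_{\min}$ and $\max_j\rho_j=O(1/N)$, the gap in (13) is therefore $O(1/N)$.

A standard sufficient condition for the convergence of Q-learning [4], which goes back to [10], is

$$\alpha^2\sum_j\rho_j\max_us(j,u)^2<\|s\|^2\quad\text{for all }0\ne s\in S. \tag{17}$$

It implies $\|A_\mu s\|<\|s\|$ for such $s$, so part (b) or (d) of Proposition 1 gives a finite bound. Theorem 2 does not require (17).

**Optimal Stopping.** Here the blocks are single states, $A=\alpha P$ with $P$ stochastic, $\xi$ is invariant for $P$, and $h_j(t)=\min\{t,0\}$. The vector $-c$ holds the stopping costs.

In both problems, Theorem 2 has consequences for every subspace that contains the constant vector $\mathbf 1$.

**Proposition 3.** *Suppose $\mathbf 1\in S$. The following hold for all $\bar x$ and $W$.*

*(a) In discounted control,*

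$$\frac1{1-\gamma^2}\ge1+\frac{\alpha^2(m-1)}{(1-\alpha)^2}.$$

*Equality holds, for both $\gamma$ and $\bar\gamma$, if $\pi$ is uniform and $p_{ij}(u)=\rho_j$ for all $i,u$.*

*(b) In optimal stopping, $\alpha/(2-\alpha)\le\gamma\le\bar\gamma\le\alpha$.*

*Proof.* Suppose that for each $j$ we have a random vector $z_j$, with finitely many values, such that

$$\mathbb Ez_j=-t\mathbf 1,\qquad\mathbb E\Delta_j(z_j)=-t/\alpha. \tag{18}$$

Split block $j$ according to the distribution of $z_j$. Since $A\mathbf 1=\alpha\mathbf 1$, the resulting pair $(e,d)$ is feasible for any $W$, and $\|\Pi e\|\ge|\langle\mathbf 1,e\rangle|=t$. Theorem 2 gives

$$\gamma^2\ge t^2\Big/\sum_j\mathbb E\|z_j\|_j^2.$$

We construct such vectors for large $t$, using the fact that $\Delta_j-h_j$ is bounded.

(a) Draw a control $U$ from $\pi(\cdot\mid j)$, and let $\mathbf 1_U$ be its indicator vector. For $a\ge0$ put

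$$z_j=-t\mathbf 1+a\big(\mathbf 1-\mathbf 1_U/\pi(U\mid j)\big).$$

Then $\mathbb Ez_j=-t\mathbf 1$, and

$$\mathbb E\Delta_j(z_j)=-t-a(m-1)+O(1),\qquad\mathbb E\|z_j\|_j^2=\rho_j\big(t^2+a^2(m-1)\big).$$

By continuity, (18) holds for some $a=t(1-\alpha)/(\alpha(m-1))+O(1)$. Letting $t\to\infty$ proves the inequality.

The conditions for equality are preserved by splitting. Under them, $A_\mu e=\alpha\langle w_\mu,e\rangle\mathbf 1$, where $w_\mu(j,u)=m\mu_j(u)$. This vector satisfies $\langle w_\mu,\mathbf 1\rangle=1$ and $\|w_\mu-\mathbf 1\|^2\le m-1$. A feasible $e$ therefore has $\Pi e=s\mathbf 1$ for a scalar $s$, with

$$(1-\alpha)|s|=\alpha\,|\langle w_\mu-\mathbf 1,\,e-\Pi e\rangle|\le\alpha\sqrt{m-1}\,\|e-\Pi e\|.$$

Theorem 2(b) gives the matching upper bound on $\bar\gamma$.

(b) For $a\ge t$, let $z_j=\pm a$ with mean $-t$. Then $\mathbb E\Delta_j(z_j)=-(a+t)/2+O(1)$, so (18) holds for some $a=t(2-\alpha)/\alpha+O(1)$. Letting $t\to\infty$ gives the lower bound. The upper bound follows from Proposition 1(b), since $\|P\|\le1$ implies $\beta\le\alpha$. ∎

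For control, the sharp factor is thus at least of order $(1-\alpha)^{-1}$, however fast the chain mixes. For on-policy evaluation, (2) gives at most order $(1-\alpha)^{-1/2}$. The mechanism behind the difference is the bias of a minimum of noisy values, noted by Thrun and Schwartz [13].

In the equality case of (a), the factor is finite for every $S\ni\mathbf 1$. By contrast, (17) fails as soon as $S$ contains the indicator of a control and $\alpha^2m\ge1$.

### 3.2 General Linear Equations

Let $T(x)=Ax+b$, with $L=I-A$ and $I-\Pi A$ invertible, and suppose $r\ne0$. Choose any subspace $V\supseteq S$, and take $W=V\cap r^\perp$. With $\Psi$ a basis matrix of $W$, define

$$B=\Phi'\Xi\Phi,\qquad J=\Psi'\Xi L\Phi,\qquad G=\Psi'\Xi L\Xi^{-1}L'\Xi\Psi.$$

Let $X=(I-\Pi A)^{-1}\Pi A(I-\Pi)$, and let $\sigma(\cdot)$ denote the spectral radius.

**Proposition 4.** *(a) The error satisfies*

$$\|x^*-\bar x\|\le K_W\|x^*-\Pi x^*\|,\qquad K_W^2=\frac1{1-\gamma^2}=\sigma\big((J'G^{-1}J)^{-1}B\big)\le K(A)^2. \tag{19}$$

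*(b) Suppose the largest singular value of $X$ is positive and simple, with right singular vector $z_0$. Fix $V$ with $\dim V\ge k+2$ and not orthogonal to $r_0=L(z_0+Xz_0)$. Then $K_W<K(A)$ for all $b$ outside a proper subspace of $\mathbb R^n$.*

*(c) Let $V$ be spanned by $S$, the columns of $(LL^\dagger)^iL\Phi$, and the vectors $(LL^\dagger)^ir$, for $0\le i<q$. Put $\omega=\|L\|\|L^{-1}\|$ and $\epsilon=2\big(\frac{\omega-1}{\omega+1}\big)^q$. Let $\gamma_b=\|\Pi e\|/\|e\|$ be the true relative bias. If $\epsilon<1$, then*

$$\gamma_b^2\le\gamma^2\le\epsilon^2+\frac{(\gamma_b+\epsilon^2)^2}{1-\epsilon^2}.$$

*In particular, $K_W$ converges geometrically in $q$ to the true amplification ratio.*

*Proof.* (a) By (10), $\gamma$ is the largest distance from a unit vector of $S$ to the subspace $L^\dagger W$. The projection of $\Phi w$ on this subspace has squared norm $w'J'G^{-1}Jw$. Hence $1-\gamma^2$ is the smallest eigenvalue of $B^{-1}J'G^{-1}J$. Since $W\supseteq S$, Proposition 1(a) shows that it is at least $K(A)^{-2}$.

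(b) By Theorem 2(b), $\gamma$ is the maximum of $\|\Pi y\|/\|y\|$ subject to $Ly\perp W$. For $W=S$, the admissible vectors are $z+Xz$ with $z\perp S$, and the maximizer $z_0+Xz_0$ is unique up to scale. So $K_W=K(A)$ only if $r_0\perp W$.

Let $\Pi_V$ be the projection on $V$. Since $\Pi_Vr_0\ne0$, the condition $r_0\perp W$ forces $\Pi_Vr$ to lie on the line through $\Pi_Vr_0$. The map $b\mapsto\Pi_Vr$ is linear. Its range contains $V\cap S^\perp$, because $r=b$ when $b\perp S$. This range has dimension at least two, so the exceptional vectors $b$ lie in a proper subspace.

(c) The lower bound is Theorem 2(a). For the upper bound, let $\Pi_1$ be the projection on $L^\dagger V$, and let $\hat e=e/\|e\|$. Since $r=Le$, the space $L^\dagger V$ contains $(L^\dagger L)^iy$ for $1\le i\le q$ whenever $y\in S$ or $y=\hat e$.

The scaled Chebyshev polynomial of degree $q$ that equals $1$ at zero is bounded in absolute value by $\epsilon$ on the spectrum of $L^\dagger L$. Therefore $\|y-\Pi_1y\|\le\epsilon\|y\|$ for these $y$.

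The subspace $L^\dagger W$ equals $(L^\dagger V)\cap e^\perp$, which is the orthogonal complement of $\Pi_1\hat e$ in $L^\dagger V$. So for a unit vector $p\in S$,

$$\operatorname{dist}(p,L^\dagger W)^2=\|p-\Pi_1p\|^2+\frac{\langle p,\Pi_1\hat e\rangle^2}{\|\Pi_1\hat e\|^2}.$$

The first term is at most $\epsilon^2$, and $\|\Pi_1\hat e\|^2\ge1-\epsilon^2$. Finally,

$$|\langle p,\Pi_1\hat e\rangle|=\big|\langle p,\hat e\rangle-\langle p-\Pi_1p,\ \hat e-\Pi_1\hat e\rangle\big|\le\gamma_b+\epsilon^2.\qquad∎$$

The gain over (3) can be arbitrarily large. The true ratio is $1$ whenever $x^*\notin S$ and $Xx^*=0$, whatever the value of $K(A)$.

The number $1/K_W$ is an inf-sup constant, of the kind used for Galerkin methods by Xu and Zikatanov [15] and for larger test spaces by Maday et al. [9]. In those works the test space defines the approximation. Here $\bar x$ is left unchanged, and we use the orthogonality relations that it already satisfies. The test vectors do not involve $x^*$, but they cost additional products with $A$ and $A'$.

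## 4 Discussion

Theorem 2 gives one bound for linear and piecewise linear projected equations, with or without contraction. It reduces to the bound of Yu and Bertsekas for linear equations with $W=S$, and it improves on that bound by using the residual. This provides cost-dependent bounds of the kind proposed in [12]. It does not conflict with the lower bounds in [1, 11], which concern worst cases over classes of problems.

Some limitations remain. For nonlinear equations, the low dimensional constant is exact only after splitting, or up to the gap (13). The formula requires $C=I$, so Bellman's equation for costs is covered by Theorem 1 alone. The outer maximization in (11) is hard in general when $k$ is large. Our sampling guarantee concerns $\bar\gamma$ rather than the smaller constant $\gamma$, and for $M>1$ it needs several predecessors of one state, as does the estimation of (3) in [16]. Finding tractable relaxations of (11) for large $k$ is a natural next problem.
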